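# The Worst-Case Loss of Tree-Structured Vector Quantization, With and Without Pruning

Claude

*Autonomous unpublished manuscript*

*Abstract* — Chou, Lookabaugh, and Gray found experimentally that an optimally pruned tree-structured vector quantizer can beat full search. We ask what can be guaranteed when the initial tree is also chosen as well as possible. Suppose that full search attains mean squared error $D$ with $R$ bits per vector, and that a binary tree of hyperplane tests may spend $(1+\epsilon)R$ bits on its path map. We let $R\to\infty$ and allow all sources, of any dimension, whose fourth central moment is $O(D^2)$. For trees of fixed depth we determine exactly the worst-case ratio of the least attainable distortion to $D$. It lies between $(1+1/\epsilon)^2$ and $1.09(1+1/\epsilon)^2$. For variable-rate trees with time sharing, the ratio lies between $1+1/(4\epsilon)$ and $1+1.19/\epsilon$. Thus, to first order as $\epsilon\to0$, pruning halves the worst-case loss in decibels, and no choice of initial tree removes the other half.

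## I. INTRODUCTION

A SCALAR quantizer with eight levels can be searched with three comparisons. We compare the input with the middle threshold, then with the middle one of those that remain, and then with the last. The three answers name the nearest level, so the tree structure costs nothing. A binary tree-structured vector quantizer (TSVQ) [2] proceeds similarly, asking at each node which of two vectors is closer to the input. Under squared error this is a hyperplane test. In many dimensions, a hyperplane that divides the source evenly may have to pass between many inputs and their best codewords. Part of each bit is then wasted.

Chou, Lookabaugh, and Gray [1] showed how to prune a given tree so as to trade average length against distortion optimally. On speech, their variable-rate trees were better than both complete trees and full-search quantizers over a range of rates. They left the choice of the initial tree aside. Here we optimize over all initial trees and find how far their method can be taken, in the worst case over sources.

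Earlier analyses address other questions. High-resolution theory describes TSVQ for smooth densities [3], [4]. Dasgupta and Freund [5] bound the distortion of random projection trees in terms of the intrinsic dimension of the source. The closest worst-case results concern trees that test one coordinate at a time. With $n$ leaves, such trees can lose a factor of order $\log n$ or more against the best $n$ codewords [6]. With $(1+\epsilon)n$ leaves they lose at most $\epsilon^{-1}$ times a polylogarithm of $n$ [7], and their depth cannot in general be made small [8]. We allow arbitrary hyperplanes and charge for path length, which is the rate of the variable-rate system in [1]. The loss then stays bounded as the codebook grows. We know of no earlier determination of this loss, with or without pruning.

Several of our tools are borrowed. Among binary functions of a Gaussian vector with a given mean, half-spaces are the most informative about a noisy copy [9]. Our Lemma 2 is a version of this fact that holds inside every cell of a tree, and it uses a martingale familiar from Eldan's work [10]. We combine it with soft covering arguments in the style of Hayashi [11] and Cuff [12]. Random hyperplanes and recentering come from similarity search [13], [14], and our off-center tests do the job of the splits by distance in [5]. Stopping at a random threshold is a device from online algorithms [16]. A factor of the form $1+1/\epsilon$ also appears in Binev's theorem [15], which compares subtrees of one fixed tree.

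Section II defines the worst-case loss and states the results. Section III constructs the source that gives the lower bounds. Section IV describes a random initial tree, which is analyzed with pruning in Section V and without it in Section VI. The supporting lemmas are proved in the Appendix.

## II. THE WORST-CASE LOSS

A *tree* is a binary tree with a hyperplane test at each interior node and a reproduction vector at each leaf. For a source $X$, let $l(S)$ be the average length of the tree $S$ and $\delta(S)$ its mean squared error. Both are measured per vector. Every binary TSVQ for squared error is such a tree, however it was designed, and so is each of its pruned subtrees. Conversely, a hyperplane test can be implemented by comparing distances to two test vectors. We do not require the test vectors to be the reproduction vectors.

A *family* is a sequence of sources $X^{(R)}$, of arbitrary finite dimensions, together with numbers $D_R>0$, indexed by integers $R\to\infty$, such that

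1. some codebook of at most $2^R$ vectors encodes $X^{(R)}$ with mean squared error at most $D_R$;
2. $E|X^{(R)}-EX^{(R)}|^4/D_R^2$ is bounded.

For example, long blocks of a stationary process with a finite fourth moment, coded at a fixed positive distortion per sample, satisfy the second condition.

Fix $\rho=1+\epsilon>1$. The worst-case loss of complete TSVQ is

$$
A_c(\rho)=\sup_{\text{families}}\ \limsup_{R\to\infty}\ \frac{1}{D_R}\inf\{\delta(S): S\text{ has depth at most }\rho R\}.
$$

The worst-case loss $A_p(\rho)$ of variable-rate pruned TSVQ is defined in the same way, with the constraint $l(S)\le\rho R$ and with time sharing between trees allowed. The rate is always the length of the path map. Systems that renumber or entropy code the leaves are not considered.

We write $\log$ for $\log_2$ and $h$ for the binary entropy in bits. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. For $0<\sigma<1$ put $\bar\sigma=\sqrt{1-\sigma^2}$ and

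$$
\eta(\sigma)=E\,h\big(\Phi(\bar\sigma G/\sigma)\big).
$$

This is the conditional entropy, given $G$, of the sign of $\bar\sigma G$ plus independent Gaussian noise of variance $\sigma^2$. It will be the part of each bit that is wasted. Set $\eta(0)=0$, and $\eta(\sigma)=1$ for $\sigma\ge1$. By Lemma 1, $\eta$ is continuous and concave on $[0,\infty)$ and strictly increasing on $[0,1]$. Define

$$
a(u)=\big[\eta^{-1}(1-u)\big]^{-2},\qquad 0\le u<1,
$$

where the inverse takes values in $[0,1]$. Lemma 1 also gives

$$
\frac1{(1-u)^2}\le a(u)\le\frac{1.09}{(1-u)^2},\qquad
a(u)-1\le1.19\left[\frac1{(1-u)^2}-1\right]. \tag{1}
$$

*Theorem 1:* For every $\rho=1+\epsilon>1$,

$$
A_c(\rho)=a(1/\rho).
$$

In particular, $(1+1/\epsilon)^2\le A_c(\rho)\le1.09(1+1/\epsilon)^2$.

*Theorem 2:* For every $\rho=1+\epsilon>1$,

$$
1+\frac1{4\epsilon}\ \le\ A_p(\rho)\ \le\ \rho\int_0^{1/\rho}a(u)\,du\ \le\ 1+\frac{1.19}{\epsilon}.
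$$

The numerical bounds in Theorem 1 and the last inequality in Theorem 2 follow from (1).

With ten percent extra rate, for example, the worst-case distortion ratio is between 121 and 132 for complete trees, and between 3.5 and 12.9 for pruned trees. With no extra rate it is unbounded for both. Moreover, no fixed multiple of the rate lets a pruned tree match full search on every source.

## III. A SOURCE THAT IS HARD FOR EVERY TREE

Fix $0<\sigma<1$ and $\rho'>0$ with

$$
\rho'\,(1-\eta(\sigma))<1. \tag{2}
$$

Let the dimension be $k=R^2$, and put $L=\lfloor\rho'R\rfloor$. The source is

$$
X=y_J+\sigma Z,
$$

where $J$ is uniform on $\{1,\dots,2^R\}$ and $Z$ is an independent standard Gaussian vector. Let $\mu$ be the law of $X$ and $\gamma$ the standard Gaussian law. Lemma 3 shows that the vectors $y_j$ can be chosen so that

$$
\max_j\big|\,|y_j|^2/k-\bar\sigma^2\big|\to0, \tag{3}
$$

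$$
\sup_F|\mu(F)-\gamma(F)|\to0. \tag{4}
$$

The supremum is over all sets $F$ that are unions of leaf cells of some tree of depth at most $L$. Thus no shallow tree can detect the clusters, even if it was designed with full knowledge of them.

The codebook $\{y_j\}$ has distortion at most $D_R=\sigma^2k$. By (3), $|X|^2/k\to1$ in probability and $E|X|^4=O(k^2)$. These sources therefore form a family.

Let $S$ be any tree with $l(S)\le L/\bar\sigma^2$, and let $c_t$ be its reproduction at leaf $t$. The estimates below are uniform in $S$. We use the inequality

$$
|x-c|^2\ge|x|^2-\langle x,v\rangle_+^2, \tag{5}
$$

valid when $c$ is a nonnegative multiple of the unit vector $v$.

First consider the leaves of depth less than $L$. Cut $S$ off at depth $L$. At each of these leaves append the test $\langle x,v_t\rangle>R^{4/5}$, where $v_t$ is the direction of $c_t$ (arbitrary if $c_t=0$). Under $\gamma$, the probability of reaching and passing an appended test is at most $2^L\exp(-R^{8/5}/2)=o(1)$. By (4) it is also $o(1)$ under $\mu$. By (5), outside an event of probability $o(1)$, the squared error at these leaves is at least $(1-o(1))k$.

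Next consider the deeper leaves. By Markov's inequality the path is longer than $R^{3/2}$ with probability $o(1)$. At most $2^{R^{3/2}}$ leaves have depth at most $R^{3/2}$. Given $J$, the probability that $Z$ has a component greater than $R^{4/5}$ in the direction of $c_t-y_J$, for one of these leaves, is at most

$$
2^{R^{3/2}}\exp(-R^{8/5}/2)=o(1).
$$

Apply (5) to $\sigma Z$ and $c_t-y_J$. Outside an event of probability $o(1)$, the squared error is at least $(\sigma^2-o(1))k$.

Together these estimates give

$$
\frac{\delta(S)}k\ \ge\ 1-\bar\sigma^2P(\text{path length}\ge L)-o(1)\ \ge\ 1-\frac{\bar\sigma^2\,l(S)}L-o(1). \tag{6}
$$

The inequality between the outer terms is trivial when $l(S)>L/\bar\sigma^2$, so it holds for all trees. It is affine in $(l,\delta)$, so it also holds under time sharing.

*Lower bound in Theorem 1:* Take any $\sigma<1$ with $\sigma>\eta^{-1}(1-1/\rho)$. Then (2) holds for some $\rho'>\rho$. For large $R$, a tree of depth at most $\rho R$ has no path of length $L$, and (6) gives $\delta(S)/D_R\ge\sigma^{-2}-o(1)$. Letting $\sigma$ decrease to $\eta^{-1}(1-1/\rho)$ proves $A_c(\rho)\ge a(1/\rho)$.

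*Lower bound in Theorem 2:* Concavity gives $\eta(\sigma)\ge\sigma$, so every $\rho'<1/(1-\sigma)$ satisfies (2). By (6),

$$
A_p(\rho)\ge\frac{1-\bar\sigma^2\rho(1-\sigma)}{\sigma^2}
=1+\frac{(1-\sigma^2)\,[1-\rho(1-\sigma)]}{\sigma^2}.
$$

At $\sigma=2\epsilon/(1+2\epsilon)$ the right side equals $1+(1+\sigma)/(4\epsilon)$.

## IV. A RANDOM INITIAL TREE

Now let $X$ be any source with a finite second moment. For a node $t$, write $P(t)$ for its probability, $c_t=E[X\mid t]$ for its centroid, and $V_t=E[\,|X-c_t|^2\mid t]$ for its conditional distortion. Nodes of probability zero are never split and will be ignored. The reproduction vectors are the centroids.

Fix $0<\beta\le1/2$. We grow an infinite tree $T_\beta$ by drawing a standard Gaussian vector $g$ at each node and applying one of two tests:

$$
\begin{array}{lll}
\text{central:}&\langle g,x-c_t\rangle>0,&\text{with probability }1-\beta,\\[2pt]
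\text{off-center:}&\langle g,x-c_t\rangle>\sqrt{V_t},&\text{with probability }\beta.
\end{array}
$$

All these choices are independent of each other and of the input. The construction uses the source distribution and $\beta$, but no target rate or distortion. The central tests will supply the information. The off-center tests separate points that lie at different distances from the centroid.

### A. Regular Nodes

Let $p_0,p_1$ be the conditional probabilities of the children $t0,t1$ of $t$, and call $b=|p_1-p_0|$ the *imbalance* of the test. When $V_t>0$, define

$$
\Delta_t=1-E\sum_{i=0,1}p_i\sqrt{V_{ti}/V_t}\ \ge0,
$$

where the expectation is over the test at $t$. Call $t$ *regular* if $V_t>0$ and $\Delta_t\le\beta^7/128$. Whether $t$ is regular is determined by the tests above $t$.

Call a point $x$ *inner* at $t$ if $|x-c_t|<(1-\beta)\sqrt{V_t}$, and *outer* otherwise. Lemma 4 shows that at a regular node

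$$
P(X\text{ is inner}\mid t)\le\beta,\qquad E\,b^2\le4\beta. \tag{7}
$$

It also shows that, for every $D>0$, the expected number of irregular nodes with $V_t\ge\beta D$ on the path of $X$ is at most

$$
C=256\,\beta^{-8}\ln\Big(1+\sqrt{V_{t_0}/D}\Big), \tag{8}
$$

where $t_0$ is the root.

### B. Predicting the Path From a Reproduction

Let $Y$ be jointly distributed with $X$, with $E|X-Y|^2\le D$. The pair $(X,Y)$ is independent of the tree. Round the size of the error upward by setting

$$
N=\beta\sqrt D\left(1+\left\lfloor\frac{|X-Y|}{\beta\sqrt D}\right\rfloor\right),\qquad W=(Y,N).
$$

A nonnegative integer variable of mean $m$ has entropy at most $\log(e(m+1))$. Hence

$$
N>|X-Y|,\qquad EN^2\le(1+\beta)^2D,\qquad H(N)\le\log(e+e/\beta). \tag{9}
$$

An observer who knows $W$ and the test at $t$ can partly predict its outcome $B$. Lemma 5 constructs predictive probabilities $q_t(\cdot\mid W)$ whose loss $\Lambda=-\log q_t(B\mid W)$ never exceeds $\log(2/\beta)$. If $V_t>0$, then for every fixed $(X,W)$ with $X$ outer at $t$, the average over the test satisfies

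$$
E\,\Lambda\le\eta\big(N/\sqrt{V_t}\big)+5\beta. \tag{10}
$$

## V. PRUNED TSVQ

The upper bound in Theorem 2 follows from a finite statement. It needs no fourth moment, and it compares the tree with an arbitrary test channel, hence with Shannon's distortion-rate function. Put $\zeta=\beta(9+\log(2/\beta))$.

*Theorem 3:* Let $E|X|^2<\infty$, let $D>0$, and suppose $I(X;Y)\le R$ and $E|X-Y|^2\le D$. If $\rho>1$ and $1/\rho+\zeta<1$, then $T_\beta$ has a random finite pruned subtree $S$ with

$$
E\,l(S)\le\rho R+\rho\log(e+e/\beta)+C,
$$

$$
E\,\delta(S)\le D\left[2\beta+(1+\beta)^2\rho\int_0^{1/\rho}a(u+\zeta)\,du\right],
$$

where $C$ is given by (8).

*Proof:* Let $i_t$ be the mutual information $I(B;W\mid t)$, averaged over the test at $t$. For a fixed tree the path is a function of $X$. The chain rule and (9) therefore give

$$
E\sum_tP(t)\,i_t\le I(X;W)\le R+\log(e+e/\beta). \tag{11}
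$$

Suppose $t$ is regular. Since $h(p_1)\ge4p_0p_1=1-b^2$, the average of $H(B\mid t)$ is at least $1-4\beta$, by (7). The conditional entropy $H(B\mid W,t)$ is at most the mean prediction loss. Inner points contribute at most $\beta\log(2/\beta)$ to that loss, and (10) applies to the others. Since $\eta$ is concave and nondecreasing,

$$
i_t\ge1-\eta\Big(\sqrt{E[N^2\mid t]/V_t}\Big)-\zeta. \tag{12}
$$

Draw one variable $U$, uniform on $[0,1/\rho]$ and independent of everything else. Stop each path at the first node for which

$$
V_t<\beta D\qquad\text{or}\qquad V_t\le a(U+\zeta)\,E[N^2\mid t]. \tag{13}
$$

If a regular node is split, then (12) and the definition of $a$ imply $i_t>U$. This event has probability at most $\rho\,i_t$. If an irregular node is split, it has $V_t\ge\beta D$ and is counted by (8). The bound on the length now follows from (11). In particular, the path stops almost surely.

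Averaging (13) over the stopping nodes, we see that they contribute at most $\beta D+E\,a(U+\zeta)\cdot EN^2$ to the expected distortion.

Finally, cut the subtree off at a fixed depth $n$. The paths that have not stopped contribute at most

$$
E\big[\,|X-EX|^2;\ \text{path length}>n\big],
$$

which is less than $\beta D$ for large $n$. Now apply (9). ∎

For a family, take $Y$ to be the nearest codeword. The ratio $V_{t_0}/D_R$ is bounded, so $C$ is bounded for each fixed $\beta$. Apply Theorem 3 with any $\rho_1\in(1,\rho)$ in place of $\rho$ and with $\beta$ small. For large $R$ the expected length is at most $\rho R$. The point $(E\,l(S),E\,\delta(S))$ lies in the convex hull of the points attained by individual trees, so time sharing attains it. Letting $R\to\infty$, then $\beta\to0$, and then $\rho_1\to\rho$ completes the proof of Theorem 2.

The rule (13) refers to $Y$, but a designer need not know $Y$. For every slope $\lambda\ge0$, the algorithm of [1], applied to the first $n$ levels of $T_\beta$, finds a subtree whose value of $\delta+\lambda l$ is no larger than that of $S$.

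## VI. COMPLETE TSVQ

It remains to prove $A_c(\rho)\le a(1/\rho)$. Every path now has the same length, so we must follow individual inputs.

Fix a family, scale it so that $D_R=1$, and let $\kappa$ bound its fourth central moments. Let $Y$ be the nearest codeword. Fix a small $\beta$, and put $\omega=\beta^{1/4}$ and $L=\lfloor\rho R\rfloor$. In this section, $o(1)$ refers to $R\to\infty$ with $\beta$ fixed, and the constants in $O(\cdot)$ depend only on $\kappa$.

Let $t_0,\dots,t_L$ be the path of $X$ in $T_\beta$. Write $V_j$, $b_j$, and $\Lambda_j$ for the conditional distortion, imbalance, and prediction loss at $t_j$. The expected distortion of the first $L$ levels of the tree is $EV_L$.

### A. The Path Cannot Be Predicted Too Well

Fix the tree. Let $Q(t\mid w)$ be the product of the predictive probabilities along the path to a node $t$ of depth $L$. For $w=(y,n)$ put $\nu(w)=2^{-R}P(N=n)$. Then

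$$
E\,\frac{\nu(W)\,Q(t_L\mid W)}{P(t_L)}\le\sum_w\nu(w)\sum_tQ(t\mid w)\le1.
$$

By Markov's inequality the ratio on the left is at most $2^{\sqrt R}$ with probability $1-o(1)$. Since $H(N)$ is bounded, we also have $-\log\nu(W)\le R+\sqrt R$ with probability $1-o(1)$.

Each step of the path has conditional probability at most $(1+b_j)/2$, so $-\log P(t_L)\ge L-2\sum_jb_j$. It follows that, with probability $1-o(1)$,

$$
\frac1L\sum_{j<L}(\Lambda_j+2b_j)\ge1-\frac1\rho-o(1). \tag{14}
$$

### B. Most Steps Are Well Behaved

Call an index $j<L$ *bad* if $V_L\ge\omega$ and at least one of the following holds:

1. $V_j<\beta$;
2. $V_j\ge\beta$ and $t_j$ is irregular;
3. $t_j$ is regular and $X$ is inner at $t_j$;
4. $t_j$ is regular and $V_j<(1-\omega)V_L$.

For a fixed tree, $E[V_L\mid t_j]\le V_j$. Hence $j$ is bad for the first reason with probability at most $\beta/\omega$. By (8), the expected number of indices of the second kind is bounded as $R\to\infty$. By (7), the third case has probability at most $\beta$.

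For the fourth case, fix the tree and put $d_j=|X-c_{t_j}|^2$. The centroid property gives $V_L\le E[d_j\mid t_L]$, while $E[d_j\mid t_j]=V_j$. At a regular node, therefore,

$$
E[(V_L-V_j)_+\mid t_j]\le E[(d_j-V_j)_+\mid t_j]=E[(V_j-d_j)_+\mid t_j]\le3\beta V_j.
$$

In the last step, outer points contribute at most $2\beta V_j$ and inner points at most $\beta V_j$. We have $EV_j\le\sqrt\kappa$, and a bad index of the fourth kind has $V_L-V_j>\omega^2$. This case thus has probability at most $3\beta\sqrt\kappa/\omega^2$.

The expected fraction of bad indices is $O(\omega^2)+o(1)$. By Markov's inequality, the fraction is at most $\omega$ except with probability $O(\omega)+o(1)$.

### C. The Distortion

Condition on $X$, $W$, and the tests at $t_0,\dots,t_{j-1}$. The random choices at $t_j$ are independent of these. If $t_j$ is regular and $X$ is outer, then (7) and (10) bound the conditional mean of $\Lambda_j+2b_j$ by

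$$
\eta\big(N/\sqrt{V_j}\big)+5\beta+4\sqrt\beta. \tag{15}
$$

In all cases $0\le\Lambda_j+2b_j\le2+\log(2/\beta)$. The differences between these variables and their conditional means are bounded martingale differences. Their average over $j<L$ tends to zero in mean square.

Suppose that $V_L\ge\omega$ and that $j$ is not bad. Then (15) applies and $V_j\ge(1-\omega)V_L$. By concavity of $\eta$, the quantity (15) is at most $\eta(N/\sqrt{V_L})+O(\omega)$.

Combine this with (14) and the bound on the fraction of bad indices. Outside an event $F$ of probability $O(\omega)+o(1)$, either $V_L<\omega$ or

$$
\eta\big(N/\sqrt{V_L}\big)\ge1-\frac1\rho-\zeta',\qquad \zeta'=O\big(\omega\log(1/\omega)\big).
$$

For small $\beta$ we have $1/\rho+\zeta'<1$, and the second alternative implies $V_L\le a(1/\rho+\zeta')N^2$.

Jensen's inequality gives $EV_L^2\le\kappa$. Using (9), and the Cauchy–Schwarz inequality on $F$, we obtain

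$$
EV_L\le\omega+(1+\beta)^2a(1/\rho+\zeta')+\sqrt{\kappa P(F)}.
$$

Some realization of the tree does at least as well as this average. Letting $R\to\infty$ and then $\beta\to0$ completes the proof of Theorem 1.

## VII. CONCLUSIONS

We have compared binary trees of hyperplane tests with full search, at large rate per vector and under a fourth-moment condition. A complete tree with rate $\rho R$ loses the factor $a(1/\rho)$ in the worst case. Pruning and time sharing reduce this to at most the average of $a$ over $[0,1/\rho]$. When the extra rate $\epsilon=\rho-1$ is small, the order of the loss falls from $\epsilon^{-2}$ to $\epsilon^{-1}$, and no method of growing or pruning can lower it further.

The exact value of $A_p(\rho)$ remains open. Our bounds on $A_p(\rho)-1$ differ by a factor of less than five. The additive term (8) is large and has not been optimized, so the upper bounds should not be read as predictions for trees of the size used in [1]. They also assume that the source distribution is known.

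## APPENDIX

We use four known facts.

*Fact A* [17]: The normal hazard rate $r(u)=\varphi(u)/\Phi(-u)$ is convex and satisfies $0<r'<1$.

*Fact B* [18]: A convolution of log-concave functions is log-concave.

*Fact C* [19], [20]: Let a random vector have density proportional to $e^{-|x|^2/(2s^2)}$ times a log-concave function. Then any real 1-Lipschitz function of that vector has the law of $F(G)$ for some nondecreasing $s$-Lipschitz function $F$. This is the quantile form of the Gaussian isoperimetric inequality for such densities.

*Fact D* (see [13]): If $v,v'$ are unit vectors and $g$ is standard Gaussian, then $E[\operatorname{sgn}\langle g,v\rangle\operatorname{sgn}\langle g,v'\rangle]=(2/\pi)\arcsin\langle v,v'\rangle$.

*Lemma 1:* The function $\eta$ is continuous and concave on $[0,\infty)$ and strictly increasing on $[0,1]$, and (1) holds.

*Proof:* Continuity follows from dominated convergence. Put $\chi(u)=\ln(\Phi(u)/\Phi(-u))$. The derivative of $(\ln2)\,h(\Phi(u))$ is $-\varphi(u)\chi(u)$, and the derivative of $\bar\sigma/\sigma$ is $-1/(\sigma^2\bar\sigma)$. Differentiate under the expectation, rescale the Gaussian integral by $\sigma$, and integrate by parts. This gives

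$$
(\ln2)\,\eta'(\sigma)=\frac{E[G\chi(\bar\sigma G)]}{\bar\sigma\sqrt{2\pi}}=\frac{E\,\chi'(\bar\sigma G)}{\sqrt{2\pi}}.
$$

By Fact A, $\chi'(u)=r(u)+r(-u)$ is positive, even, and convex. Hence $\eta'$ is positive and nonincreasing on $(0,1)$.

As $\sigma\to1$ the right side tends to $2/\pi$. As $\sigma\to0$ it tends to $E[G\chi(G)]/\sqrt{2\pi}$. The variable $\chi(G)$ is standard logistic, with variance $\pi^2/3$, so this limit is at most $\sqrt{\pi/6}$ by the Cauchy–Schwarz inequality. Thus on $[0,1]$

$$
\sigma\le\eta(\sigma)\le\frac{\sqrt{\pi/6}}{\ln2}\,\sigma,\qquad 1-\eta(\sigma)\ge\frac{2(1-\sigma)}{\pi\ln2}.
$$

Since $\pi/(6\ln^22)<1.09$, the first part of (1) follows. For the second part, write $\eta=\eta(\sigma)=1-u$. For $0<u<1$,

$$
\frac{\sigma^{-2}-1}{\eta^{-2}-1}=\frac{\eta^2}{\sigma^2}\cdot\frac{1-\sigma}{1-\eta}\cdot\frac{1+\sigma}{1+\eta}\le\frac{\pi^2}{12\ln2}<1.19.\qquad∎
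$$

For the next two lemmas fix $0<\sigma<1$ and $0<\alpha\le1/2$. Let $Y_0$ be Gaussian with mean zero and covariance $\bar\sigma^2I$. For a convex set $K$ put

$$
f_K(y)=P(y+\sigma Z\in K),\qquad\|f_K\|=\big(Ef_K(Y_0)^{1+\alpha}\big)^{1/(1+\alpha)}.
$$

Note that $Ef_K(Y_0)=\gamma(K)$.

*Lemma 2:* In any dimension, the leaf cells $K$ of a tree of depth at most $L$ satisfy

$$
\sum_K\|f_K\|\le2^{\alpha L(1-\eta(\sigma)+5\alpha)}.
$$

*Proof:* By induction it suffices to show that splitting a convex cell $K$ into $K_0$ and $K_1$ gives

$$
\frac{\|f_{K_0}\|+\|f_{K_1}\|}{\|f_K\|}\le2^{\alpha(1-\eta(\sigma)+5\alpha)}. \tag{16}
$$

We may assume that both parts have positive volume. Put $p(y)=f_{K_1}(y)/f_K(y)$. Let $\tilde Y$ have density proportional to $e^{-|y|^2/(2\bar\sigma^2)}f_K(y)^{1+\alpha}$, and let $M=p(\tilde Y)$. The left side of (16) is the sum of the $L^{1+\alpha}$ norms of $M$ and $1-M$.

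*Step 1: The function $\Phi^{-1}\circ p$ is $(1/\sigma)$-Lipschitz.* Let $X_y$ be $y+\sigma Z$ conditioned to lie in $K$. For a unit vector $v$,

$$
\langle\nabla p(y),v\rangle=\sigma^{-2}\operatorname{Cov}\big(\langle X_y,v\rangle,1_{K_1}(X_y)\big).
$$

By Fact C, $\langle X_y,v\rangle$ has the law of $F(G)$, with $F$ nondecreasing and $\sigma$-Lipschitz. Among events of probability $p(y)$, the covariance with $F(G)$ is largest for $\{G>z\}$, where $z=-\Phi^{-1}(p(y))$. The function $\sigma x-F(x)$ is nondecreasing, so

$$
\operatorname{Cov}(F(G),1_{G>z})\le\sigma\operatorname{Cov}(G,1_{G>z})=\sigma\varphi(z).
$$

Thus $|\nabla p|\le\varphi(\Phi^{-1}(p))/\sigma$, which proves the claim.

*Step 2: Comparison with a scalar threshold.* The function $f_K$ is log-concave by Fact B, so Fact C applies to $\tilde Y$. We may therefore take $M=\Phi(F(G))$, with $F$ now nondecreasing and $(\bar\sigma/\sigma)$-Lipschitz. Write $EM=\Phi(\tau)$, and let

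$$
M^*=\Phi\big((\tau+\bar\sigma G)/\sigma\big).
$$

Then $EM^*=EM$. Regard $M$ and $M^*$ as functions of $G$. Since $(\tau+\bar\sigma x)/\sigma-F(x)$ is nondecreasing, $M^*-M$ is nonpositive to the left of some point $x_0$ and nonnegative to its right. Also, $h'(M)$ is nonincreasing. Concavity of $h$ gives

$$
Eh(M^*)-Eh(M)\le E\big[\big(h'(M)-h'(M(x_0))\big)(M^*-M)\big]\le0.
$$

*Step 3: The best threshold is zero.* Let $\mathcal B_s$ be Brownian motion and $U_s=(\tau+\mathcal B_s)/\sqrt{1-s}$. Then $\Phi(U_s)$ is a martingale, with differential $\varphi(U_s)\,d\mathcal B_s/\sqrt{1-s}$. At $s=\bar\sigma^2$ it has the law of $M^*$. By Itô's formula,

$$
h(\Phi(\tau))-Eh(M^*)=\frac1{2\ln2}\int_0^{\bar\sigma^2}\frac{E[r(U_s)r(-U_s)]}{1-s}\,ds.
$$

We have $(\ln r)''=r'-1<0$, so $r(u)r(-u)$ is even and log-concave. By Fact B the integrand is an even log-concave function of $\tau$, and it is largest at $\tau=0$. At that point the left side equals $1-\eta(\sigma)$. With Step 2, this proves

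$$
h(EM)-Eh(M)\le1-\eta(\sigma). \tag{17}
$$

*Step 4: From entropy to norms.* Put $m=EM$. Since $E(M/m)^{1+\alpha}\ge1$, the $L^{1+\alpha}$ norm of $M$ is at most $E[M(M/m)^\alpha]$. By the inequality $e^x\le1+x+\tfrac12x^2e^{x_+}$, this is at most

$$
m+\alpha E\Big[M\ln\frac Mm\Big]+\frac{\alpha^2}2E\Big[M\Big(\ln\frac Mm\Big)^2\max\{1,(M/m)^\alpha\}\Big].
$$

In the last expectation, the event $M\le m$ contributes at most $4/e^2$. The event $M>m$ contributes at most $m^{1-\alpha}\ln^2(1/m)\le16/e^2$. The total is less than 3.

Add the corresponding bound for $1-M$. The two first-order terms sum to $\alpha(\ln2)(h(m)-Eh(M))$. By (17), the left side of (16) is at most

$$
1+\alpha(\ln2)(1-\eta(\sigma))+3\alpha^2\le2^{\alpha(1-\eta(\sigma)+5\alpha)}.\qquad∎
$$

*Lemma 3:* Under (2), with $k=R^2$ and $L=\lfloor\rho'R\rfloor$, there are vectors $y_1,\dots,y_{2^R}$ satisfying (3) and (4).

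*Proof:* By (2), we can choose $\alpha$ and $\theta$ such that

$$
\rho'(1-\eta(\sigma)+5\alpha)<\theta<1/(1+\alpha).
$$

Draw the $y_j$ as independent copies of $Y_0$. The chi-square tail bound gives

$$
P\big(\big|\,|y_j|^2/k-\bar\sigma^2\big|>R^{-1/4}\big)\le2e^{-R^{3/2}/8}.
$$

A union bound shows that, with probability tending to one, none of these events occurs. This gives (3).

*Step 1: Reduction to finitely many cells.* Fix a $16^{-L}$-net of the unit sphere with at most $(3\cdot16^L)^k$ points. A *grid test* has its normal in this net and a threshold that is a multiple of $16^{-L}$ in $[-4^L,4^L]$. Trees of grid tests of depth at most $L$ have, altogether, $2^{O(kL^2)}=2^{O(R^4)}$ possible cells.

Given any test with a unit normal, clip its threshold to $[-4^L,4^L]$ and round it to a grid test. The outcome can change only if $|x|\ge4^L$ or if $x$ lies within $2\cdot4^{-L}$ of the clipped hyperplane. Given (3), both $\mu$ and $\gamma$ have second moment $O(k)$, and their one-dimensional marginals have densities at most $1/\sigma$. Under either law, the outcome changes with probability $O(4^{-L})$.

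A tree of depth at most $L$ has fewer than $2^L$ tests, so rounding all of them changes the leaf with probability $O(2^{-L})$. It therefore suffices to prove (4) for trees of grid tests.

*Step 2: One cell.* For a cell $K$ of positive volume, let

$$
\hat f_K=\min\{f_K,\ 2^{\theta R}\|f_K\|\},\qquad x_K=2^{-\alpha\theta R}\|f_K\|.
$$

The definition of the norm gives

$$
\gamma(K)-E\hat f_K(Y_0)\le x_K,\qquad E\hat f_K(Y_0)^2\le2^{(1-\alpha)\theta R}\|f_K\|^2.
$$

The average of $n$ independent copies of a nonnegative variable $\xi$ falls below $E\xi-x$ with probability at most $\exp(-nx^2/(2E\xi^2))$. This is Chernoff's bound, using $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Since $\mu(K)\ge2^{-R}\sum_j\hat f_K(y_j)$, we obtain

$$
P\big(\gamma(K)-\mu(K)>2x_K\big)\le\exp\big(-2^{R(1-\theta(1+\alpha))-1}\big).
$$

*Step 3: All trees.* This probability is doubly exponentially small in $R$. With probability tending to one, $\gamma(K)-\mu(K)\le2x_K$ holds for all $2^{O(R^4)}$ cells. Cells of zero volume have zero probability under both laws. For every tree of grid tests, Lemma 2 now gives

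$$
\sum_K(\gamma(K)-\mu(K))_+\le2^{1-\alpha\theta R+\alpha L(1-\eta(\sigma)+5\alpha)}\to0.
$$

The left side is the total variation distance between the two distributions of the leaf. ∎

*Lemma 4:* Every regular node of $T_\beta$ satisfies (7). For every $D>0$, the expected number of irregular nodes with $V_t\ge\beta D$ on the path of $X$ is at most the number $C$ in (8).

*Proof:* Condition on a node with $V_t>0$ and drop the subscript $t$. Put $\xi=|X-c|^2/V$, so that $E\xi=1$. For a given test let $m_i=E[\xi;B=i]$, and let $V_i$ be the conditional distortion of child $i$. The centroid property gives $p_iV_i\le m_iV$. Hence

$$
1-\sum_ip_i\sqrt{V_i/V}\ge1-\sum_i\sqrt{p_im_i}\ge1-\sqrt{1-(m_1-p_1)^2}\ge\tfrac12(m_1-p_1)^2. \tag{18}
$$

For an off-center test, averaging over $g$ gives

$$
E(m_1-p_1)=E\big[(\xi-1)\big(\Phi(-\xi^{-1/2})-\Phi(-1)\big)\big].
$$

The integrand is nonnegative. At an inner point, $1-\xi\ge\beta$ and $\xi^{-1/2}\ge1+\beta$, so the integrand is at least $\beta^2\varphi(3/2)\ge\beta^2/8$. An off-center test is chosen with probability $\beta$. By (18) and Jensen's inequality,

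$$
\Delta\ge\beta^5P(X\text{ is inner})^2/128.
$$

This proves the first part of (7).

Now consider a central test, and let $s(X)=\pm1$ be its outcome. With $c_i$ the centroids of the children,

$$
V-\sum_ip_iV_i=\sum_ip_i|c_i-c|^2\ge\big|E[(X-c)s(X)]\big|^2.
$$

By concavity of the square root, the left side of (18) is at least $|E[(X-c)s(X)]|^2/(2V)$.

Let $X'$ be an independent copy of $X$, with $\xi'$ defined like $\xi$. Let $z$ be the cosine of the angle between $X-c$ and $X'-c$, and set $z=0$ if either vanishes. Fact D gives

$$
\Delta\ge\frac{1-\beta}\pi E\big[\sqrt{\xi\xi'}\,z\arcsin z\big]\ge\frac1{8\pi}E[z^2;\ X,X'\text{ outer}].
$$

At a regular node the last expectation is therefore at most $8\pi\beta^7/128\le\beta^2$. Using Fact D again, together with $(2/\pi)|\arcsin z|\le|z|$, we find for a central test that

$$
Eb^2=E[s(X)s(X')]\le2\beta+E[\,|z|;\ X,X'\text{ outer}]\le3\beta.
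$$

Off-center tests add at most $\beta$. This proves the second part of (7).

Finally, put $x_t=\sqrt{V_t/D}$ and $\Psi_t=\ln(1+x_t)\ge0$. By concavity, the expected value of $\Psi$ at the next node on the path is at most

$$
\ln\big(1+(1-\Delta_t)x_t\big)\le\Psi_t-\Delta_t\frac{x_t}{1+x_t}.
$$

If $V_t=0$, then $\Psi$ stays at zero. Thus $\Psi$ never increases in expectation. At an irregular node with $V_t\ge\beta D$ we have $x_t/(1+x_t)\ge\beta/2$, so it decreases in expectation by at least $\beta^8/256$. Summing along the path gives (8). ∎

*Lemma 5:* There are predictive probabilities $q_t(\cdot\mid w)\ge\beta/2$, depending only on $w$, the node, and its test, for which (10) holds.

*Proof:* Let $w=(y,n)$, and put $s=n/((1-\beta)\sqrt{V_t})$. If $V_t=0$, or $s\ge1$, or $y=c_t$, or the test is off-center, give each outcome probability $1/2$. Otherwise set

$$
G=\frac{\langle g,y-c_t\rangle}{|y-c_t|},\qquad f=\Phi\Big(\frac{G\sqrt{1-s^2}}s\Big),\qquad q_t(1\mid w)=(1-\beta)f+\frac\beta2.
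$$

Suppose $V_t>0$. Fix an outer point $x$ with $|x-y|\le n$, and consider a central test. If $s\ge1$, the loss is $1=\eta(s)$.

If $s<1$, then $|x-y|\le s|x-c_t|$. Hence $y\ne c_t$, and the angle $\vartheta$ between $x-c_t$ and $y-c_t$ is at most $\arcsin s$. Given $G$, outcome 1 has probability $\Phi(G\cot\vartheta)$. This is at least $f$ when $G>0$ and at most $f$ when $G<0$. In both cases, the outcome favored by the predictor is at least as likely as it would be if outcome 1 had probability $f$. The conditional mean loss is therefore at most

$$
-f\log q_t(1\mid w)-(1-f)\log q_t(0\mid w)\le h(f)+\log\frac1{1-\beta}\le h(f)+2\beta.
$$

Averaging over $G$ gives $\eta(s)+2\beta$. By concavity,

$$
\eta(s)\le\frac{\eta(n/\sqrt{V_t})}{1-\beta}\le\eta\big(n/\sqrt{V_t}\big)+2\beta.
$$

Off-center tests have probability $\beta$ and loss 1. Adding these terms gives (10). ∎
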